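# How Many Particles Are the Data Worth? Adaptive and Data-Free Ensembles in Ensemble Kalman Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman Inversion (EKI) searches only the affine hull of its initial ensemble. Harris and Schillings proposed building this ensemble from $J$ eigenvectors of the prior covariance, selected after the data have been seen. We ask how many particles give the same expected accuracy, up to a factor $1+\varepsilon$, when the subspace is fixed before the data arrive. For linear problems with Gaussian data, the worst-case answer is $(2+o(1))J\log(\kappa/\varepsilon)$ as $\varepsilon\to0$, where $\kappa$ is the $(J+1)$-th largest eigenvalue of the prior-preconditioned Hessian of the objective. The bound is independent of the parameter and data dimensions and allows a misspecified prior. Its constant $2$ is attained by greedy selection. If the fixed subspace must itself be spanned by prior eigenvectors, the logarithm becomes a power. We construct problems with condition number at most $\kappa$ in which $J$ adaptively chosen eigenvectors remove almost all of the error, while any $\kappa^cJ$ fixed eigenvectors remove almost none of it.

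## 1 Introduction

Inverse problems are often solved repeatedly, with one forward model and many data sets. It then matters which parts of a method can be prepared in advance and which must wait for the measurements.

In Ensemble Kalman Inversion (EKI), the main design choice is the initial ensemble, because the particles never leave its affine hull. Harris and Schillings (2025) replace the dominant eigenvectors of the prior covariance by $J$ eigenvectors selected for the problem at hand, and they observe a clear gain in accuracy. Their selection draws on two new sources of information: the forward operator and the observed data. The first is available in advance, whereas using the second means repeating the selection for every data set.

This work separates the two contributions. We measure the value of the data by the number of particles needed to compensate for not having seen them.

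### 1.1 Literature overview

EKI and its subspace property go back to Iglesias, Law and Stuart (2013). The linear dynamics were analysed by Schillings and Stuart (2017) and Bungert and Wacker (2023). Harris and Schillings (2025) reduce the choice of eigenvectors to a sparse ridge regression problem, which they treat greedily; see also Xie and Deng (2020). Recent work enlarges the accessible subspace by modifying the dynamics (Herty, Porretta and Visconti, 2026; Che et al., 2026).

The standard subspace built from the prior and the model alone is the likelihood-informed subspace (LIS). Spantini et al. (2015) show that it gives the best low-rank *linear* approximation of the posterior mean. Nonlinear and tempered versions are studied by Cui and Zahm (2021) and Bouillon and Dunbar (2026). Selecting eigenvectors from the data is a nonlinear operation, so this optimality does not cover it.

Linear and nonlinear approximation of random signals were compared by Cohen and d'Ales (1997). The result closest to ours is Proposition 7.1 of Litvak and Tikhomirov (2018): for a centred Gaussian vector and an *orthonormal* basis, the best $2J$ fixed coordinates give at most $20$ times the mean square error of the best $J$ adaptive ones. The related conjecture of Mallat and Zeitouni (2011), and the progress on it by Gao, Ji and Liu (2026), also concern orthonormal bases. Prior eigenvectors are in general not orthogonal in the geometry of the objective, and transferring the proposition by equivalence of norms multiplies the error by the condition number.

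For non-orthogonal dictionaries of $n$ vectors and isotropic signals, rate-distortion and volume arguments give bounds in terms of $\log\binom nJ$ (Fletcher et al., 2006; Akçakaya and Tarokh, 2008; Jeong and Kim, 2009). In an inverse problem, $n$ is the discretisation dimension, so a count of all index sets deteriorates under mesh refinement.

### 1.2 Main ideas and contributions of the paper

We compare data-free ensembles with the best data-dependent index set, which is at least as accurate as any selection algorithm.

- We prove that a data-free subspace of dimension $J(\sqrt{2\log(e\kappa/\varepsilon)}+C)^2$ matches $J$ adaptively chosen eigenvectors up to a factor $1+\varepsilon$. The $J$ largest eigenvalues of the Hessian do not enter $\kappa$. For a correct prior, the subspace is the LIS. The proof counts only those eigenvectors that correlate appreciably with the data and controls the rest through their Gaussian width.
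- We show that the leading term, including its constant, is attained by the greedy algorithm of Harris and Schillings.
- We show that no logarithmic bound holds for data-free *index sets*. For them, the worst-case factor lies between a positive power of the condition number and, up to logarithms, the condition number itself. The lower bound uses a forward operator that encodes a tree of hash functions.

Sections 2 and 3 fix the setting. Section 4 states the results, Section 5 describes the extremal problems and Section 6 concludes. Appendix A develops the tools, and Appendix B proves the theorems.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $|u|_R^2=\langle u,R^{-1}u\rangle$, and $[n]=\{1,\dots,n\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $E$ is $\operatorname{Proj}_E$. The letters $c,C,C_1,\dots$ denote positive universal constants, and $C$ may change between occurrences.

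## 2 Inverse Problem

Let $A\in\mathbb R^{m\times n}$ and let $R\succ0$ be the prior covariance. After whitening the noise and centring the prior, the maximum a posteriori estimate minimises
$$\Phi(u)=\tfrac12|Au-y|^2+\tfrac12|u|_R^2 .$$

**Assumption 2.1.** The data $y$ form a Gaussian vector with arbitrary mean and covariance.

This assumption holds throughout. We call the prior *correct* if $y\sim\mathcal N(0,I+ARA^T)$.

Fix an eigen-decomposition $R=\mathcal V\Lambda\mathcal V^T$ with $\mathcal V=[v_1,\dots,v_n]$, and set
$$P=A\mathcal V\Lambda^{1/2},\qquad H=I+P^TP,\qquad D=H^{1/2}=[\varphi_1,\dots,\varphi_n],\qquad X=D^{-1}P^Ty .$$
The matrix $H$ is the prior-preconditioned Hessian of $\Phi$. Its eigenvalues are $\kappa_1\ge\dots\ge\kappa_n\ge1$, and we put $\kappa_k=1$ for $k>n$. In particular, its condition number is at most $\kappa_1$.

For $u=\mathcal V\Lambda^{1/2}w$, completing the square gives
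$$2\Phi(u)=|y-Pw|^2+|w|^2=2\min\Phi+|X-Dw|^2. \tag{2.1}$$
Let $P_{\mathcal J}$ consist of the columns of $P$ indexed by $\mathcal J\subseteq[n]$, and let $Q_{\mathcal J}=(I+P_{\mathcal J}P_{\mathcal J}^T)^{-1}$. The minimiser of (2.1) among vectors $w$ supported in $\mathcal J$ satisfies
$$y-Pw=Q_{\mathcal J}y,\qquad |y-Pw|^2+|w|^2=y^TQ_{\mathcal J}y. \tag{2.2}$$
For a correct prior, $\operatorname{Cov}X=P^TP$ and $\mathbb E[2\min\Phi]=m$.

## 3 Ensemble Kalman Inversion

With $\tilde A=(A^T\ \ R^{-1/2})^T$ and $\tilde y=(y^T\ \ 0)^T$, deterministic EKI moves the particles according to
$$\frac{du^{(i)}}{dt}=-C_t\tilde A^T(\tilde Au^{(i)}-\tilde y),$$
where $C_t$ is their empirical covariance. We need only the following known fact.

**Lemma 3.1.** *Every particle converges to the minimiser of $\Phi$ on the affine hull of the initial ensemble.*

*Proof.* By Corollary 4.3 of Harris and Schillings (2025), the residual $\tilde Au^{(i)}(t)-\tilde y$ converges to the projection of its initial value onto $\ker(\tilde AC_0\tilde A^T)=(\tilde A\operatorname{Im}C_0)^\perp$. This is the smallest residual on the affine hull $u^{(i)}(0)+\operatorname{Im}C_0$. The claim follows because $\tilde A$ is injective. ∎

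The long-term accuracy of an ensemble with affine hull $\mathcal S$ is therefore described by the excess
$$\Delta(\mathcal S)=2\Big(\min_{u\in\mathcal S}\Phi(u)-\min\Phi\Big).$$
Any affine subspace of dimension $M$ is realised by $M+1$ particles.

Harris and Schillings start from $J$ particles in $\operatorname{span}\{v_i:i\in\mathcal J\}$, where $|\mathcal J|=J$. Their optimal, data-dependent linear combination makes EKI converge to the minimiser on this whole span (their Corollary 4.9). By (2.1), the resulting excess is
$$\Delta(\mathcal J)=\operatorname{dist}(X,E_{\mathcal J})^2,\qquad E_{\mathcal J}=\operatorname{span}\{\varphi_i:i\in\mathcal J\}.$$

## 4 Adaptive and Data-Free Selection of the Initial Ensemble

We compare three quantities:
$$\Delta_J^{\rm opt}=\mathbb E\min_{|\mathcal J|\le J}\Delta(\mathcal J),\qquad 
\Delta_M^{\rm sub}=\min_{\dim\mathcal S\le M}\mathbb E\,\Delta(\mathcal S),\qquad 
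\Delta_M^{\rm fix}=\min_{|\mathcal J|\le M}\mathbb E\,\Delta(\mathcal J).$$
The last two are *data-free*: the affine subspace or index set may depend on the law of $y$, but not on its realisation.

The greedy algorithm starts from the empty set and repeatedly adds the index that lowers $\Delta(\mathcal J)$ most. We write $\Delta_J^{\rm greedy}\ge\Delta^{\rm opt}_J$ for its expected excess after $J$ steps. The expected excess at the prior mean is $\Delta_0=\mathbb E|X|^2$.

### 4.1 Optimal Data-Free Subspace

Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $\operatorname{Cov}X$. By (2.1) and the optimality of principal components,
$$\Delta_M^{\rm sub}=\sum_{k>M}s_k. \tag{4.1}$$
For a correct prior, $s_k=\kappa_k-1$ and the optimal subspace is the $M$-dimensional LIS.

**Theorem 4.1.** *Let $J\ge1$, $\varepsilon\in(0,1]$ and $L=\log(e\kappa_{J+1}/\varepsilon)$. Then*
$$\Delta_M^{\rm sub}\le(1+\varepsilon)\,\Delta_J^{\rm opt}\qquad\text{for all }M\ge J\big(\sqrt{2L}+C\big)^2 .$$

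For example, suppose that the likelihood outweighs the prior in at most $J$ directions, so that $\kappa_{J+1}\le2$. Then $\Delta^{\rm sub}_{M}\le2\Delta_J^{\rm opt}$ for $M\ge CJ$, however informative those directions are.

The next result shows that the leading term $2JL$ cannot be lowered.

**Theorem 4.2.** *For each $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0]$, $\kappa>1$ and $J\ge1$, there is a problem with correct prior and $\kappa_1=\kappa_{J+1}=\kappa$ such that*
$$\Delta_M^{\rm sub}>(1+\varepsilon)\,\Delta_J^{\rm greedy}\qquad\text{for all }M\le(2-\delta)J\log(e\kappa/\varepsilon).$$

Hence the least dimension that suffices for all problems with $\kappa_{J+1}\le\kappa$ is
$$M=(2+o(1))\,J\log(\kappa/\varepsilon)\qquad(\varepsilon\to0),$$
uniformly in $J$ and $\kappa>1$. This holds whether the competitor is greedy selection or exhaustive search.

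Assumption 2.1 cannot simply be dropped. If $A=R=I$ and $y$ is a uniformly random signed coordinate vector, then $\Delta_1^{\rm opt}=0$, whereas $\Delta_M^{\rm sub}>0$ for all $M<n$.

### 4.2 Optimal Data-Free Index Set

If $H$ is diagonal and the data are centred, the result of Litvak and Tikhomirov gives $\Delta_{2J}^{\rm fix}\le20\Delta_J^{\rm opt}$. One might therefore expect Theorem 4.1 to hold for index sets as well, at least up to constants and with $\kappa_1$ in place of $\kappa_{J+1}$. This fails by a polynomial factor.

**Theorem 4.3.**

1. *For every problem, $J\ge1$ and $\varepsilon\in(0,1]$,*
$$\Delta_M^{\rm fix}\le(1+\varepsilon)\,\Delta_J^{\rm opt}\qquad\text{for all }M\ge CJ\kappa_1\log^2(e\kappa_1/\varepsilon).$$
2. *For every sufficiently large $\kappa$, there are an integer $J\ge1$ and a problem with correct prior, $\kappa_1\le\kappa$ and $\Delta_0>0$ such that*
$$\Delta_J^{\rm opt}\le\kappa^{-c}\Delta_0,\qquad \Delta_M^{\rm fix}\ge(1-\kappa^{-c})\Delta_0\quad\text{for all }M\le\kappa^cJ .$$

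Within the eigenbasis of the prior, the data can thus be worth a polynomial factor in the ensemble size. By Theorem 4.1, all but a logarithmic part of that factor can be recovered in advance by leaving the eigenbasis.

The proofs of Theorems 4.1 and 4.3(1) use only that $X$ is Gaussian and $H\succeq I$. They therefore apply to best $J$-term approximation of any Gaussian vector in any basis with Gram matrix $H\succeq I$.

### 4.3 Resampling

The resampling algorithm of Harris and Schillings repeatedly selects $J$ eigenvectors and places a new ensemble along them, around the current mean.

**Corollary 4.4.** *Start this algorithm at the prior mean and let it make $N$ selections in total, with arbitrary data-dependent index sets, linear combinations and running times. Its final mean $\bar u$ satisfies*
$$\Delta_M^{\rm sub}\le(1+\varepsilon)\,\mathbb E\big[2(\Phi(\bar u)-\min\Phi)\big]$$
*for all $\varepsilon\in(0,1]$ and $M\ge NJ\big(\sqrt{2\log(e\kappa_{NJ+1}/\varepsilon)}+C\big)^2$.*

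*Proof.* By the subspace property, $\bar u$ lies in the span of at most $NJ$ prior eigenvectors. Apply Theorem 4.1 with $NJ$ in place of $J$. ∎

## 5 Extremal Problems

In both examples the prior is correct. It suffices to specify $P$, since we may take any diagonal $R$ with distinct positive entries and set $A=PR^{-1/2}$.

### 5.1 Unions of Orthonormal Bases

The problem for Theorem 4.2 uses a random dictionary, as is usual in rate-distortion constructions. Put
$$L=\log(e\kappa/\varepsilon),\qquad\alpha=\delta/6,\qquad m_0=\lceil\alpha L/\varepsilon\rceil,\qquad k=1+\lfloor\alpha\kappa\rfloor .$$
Let $P$ be block diagonal with $J$ copies of
$$P_0=\sqrt{(\kappa-1)/k}\;[O_1,\dots,O_k],$$
where the orthogonal matrices $O_j\in\mathbb R^{m_0\times m_0}$ are chosen in the proof. Then $PP^T=(\kappa-1)I_{Jm_0}$.

### 5.2 A Tree of Hash Functions

The problem for Theorem 4.3(2) represents a computation by indicator tables tied together by linear constraints. This device comes from hardness reductions for sparse linear systems (Arora et al., 1997). A single run of the computation uses one entry per table. We will show that a fixed support which represents many runs *linearly* needs far more entries.

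Let $h$ be a large integer, $d=2^h$, $q=384$ and $N=(2q)^{2h}$. Let $f_1,\dots,f_q:[N]^2\to[N]$ be the maps from Lemma A.3 below.

**Tables.** The nodes are the pairs $(\sigma,j)$ with $\sigma\in[q]^i$ and $j\in[2^{h-i}]$, for $0\le i\le h$. An input $x\in[N]^d$ gives each node a value through
$$x_{\emptyset,j}=x_j,\qquad x_{\sigma s,j}=f_s(x_{\sigma,2j-1},x_{\sigma,2j}),\quad s\in[q].$$
We consider vectors $w$ consisting of

- a *value table* $w^{\sigma,j}\in\mathbb R^{[N]}$ for each node, and
- a *pair table* $\hat w^{\sigma,j}\in\mathbb R^{[N]^2}$ for each $\sigma\in[q]^i$ with $i<h$ and each $j\in[2^{h-i-1}]$.

Let $J$ be the total number of tables. Summing a geometric series gives $J\le3q^h$.

**Constraints.** For a map $f$, write $(f_*w)_{v'}=\sum_{f(v)=v'}w_v$. Let $\pi_1,\pi_2:[N]^2\to[N]$ be the coordinate maps. We write the system
$$w^{\sigma,2j-1}=(\pi_1)_*\hat w^{\sigma,j},\qquad w^{\sigma,2j}=(\pi_2)_*\hat w^{\sigma,j},\qquad w^{\sigma s,j}=(f_s)_*\hat w^{\sigma,j}\quad(s\in[q]) \tag{5.1}$$
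as $Kw=0$. The matrix $K$ has $m_1\le(q+2)JN$ rows, at most $JN^2$ columns, and entries in $\{0,\pm1\}$.

For an input $x$, let $w(x)$ have a single entry $1$ in each table: at $x_{\sigma,j}$ in the value tables and at $(x_{\sigma,2j-1},x_{\sigma,2j})$ in the pair tables. All other entries vanish. Then $w(x)$ has $J$ non-zero entries and $Kw(x)=0$.

**Read-out.** Let $\nu$ map $[N]$ onto the grid $d^{-1}\mathbb Z\cap[-d,d]$, and define $Fw\in\mathbb R^d$ by
$$(Fw)_j=\sum_{a\in[N]}\nu(a)\,w^{\emptyset,j}_a .$$
In particular, $Fw(x)=(\nu(x_j))_{j\le d}$.

**Forward operator.** With $m=d+m_1$, let $P=[P_1,P_2]$, where
$$P_1=\begin{pmatrix}\gamma_1F\\ \gamma_2K\end{pmatrix},\qquad 
P_2=\frac{\gamma_3}{\sqrt k}\begin{pmatrix}I_d&\cdots&I_d\\0&\cdots&0\end{pmatrix}\quad(k\text{ blocks}).$$
The parameters are defined, in this order, by
$$\vartheta=\frac{64^{-h}}{2d^2},\quad \gamma_1=d\sqrt J,\quad \gamma_2=\frac{\gamma_1\sqrt{m_1d}}{\vartheta},\quad \gamma_3^2=d\,(m+\|P_1\|_F^2),\quad k=\lceil\gamma_3^2Nd^3\rceil. \tag{5.2}$$
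The columns of $P_2$ together generate most of the signal, but each is too weak to be worth selecting.

The quantities $J,N,m,\vartheta^{-1},\gamma_1,\gamma_2,\|P_1\|_F,\gamma_3$ grow at most exponentially in $h$. Hence, for a universal $C_3>1$,
$$\kappa_1\le1+\|P_1\|_F^2+\gamma_3^2\le C_3^{\,h}. \tag{5.3}$$

## 6 Conclusion and Outlook

For linear problems with Gaussian data, choosing prior eigenvectors from the data saves at most a logarithmic factor in the ensemble size over the best subspace prepared in advance. We have determined this factor with its leading constant. Compared with a fixed set of prior eigenvectors, the saving can be polynomial in the condition number.

The exponent $c$ that our construction gives is very small, and its optimal value remains open. We have not optimised the second-order constant in Theorem 4.1, so the theorem does not rank the methods for very small ensembles. For nonlinear forward operators the data are typically not Gaussian, and the example in Section 4.1 suggests that adaptive selection may then be worth considerably more.

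## Appendix A: Technical results

### A.1 Gaussian estimates

We use the following standard facts, where $g$ is a standard Gaussian vector; see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

- **(G1)** If $f_1,\dots,f_N$ are $1$-Lipschitz, then $\operatorname{Var}f_j(g)\le1$ and $\mathbb E\max_jf_j(g)\le\max_j\mathbb Ef_j(g)+\sqrt{2\log N}$.
- **(G2)** (Sudakov) A bounded set $\mathcal L$ with $\omega=\mathbb E\sup_{l\in\mathcal L}\langle g,l\rangle$ contains a $\rho$-net of cardinality at most $\exp(C\omega^2/\rho^2)$.
- **(G3)** A Gaussian variable $\zeta$ with any mean satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$ and $\mathbb E|\zeta|^{2p}\le(2p\,\mathbb E\zeta^2)^p$ for $p\ge1$.
- **(G4)** In dimension $N\to\infty$, $\mathbb E\|g\|_\infty=(1+o(1))\sqrt{2\log N}$.

**Lemma A.1.** *Let $p\ge1$, and let $\zeta_1,\dots,\zeta_n$ be possibly dependent Gaussian variables with $\mathbb E\zeta_i^2\le\eta$ and $\sum_i\mathbb E\zeta_i^2\le e^pJ\eta$. Then*
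$$\mathbb E\max_{|\mathcal J|\le J}\sum_{i\in\mathcal J}\zeta_i^2\le2e\,pJ\eta .$$

*Proof.* By the inequalities of Hölder and Jensen and by (G3), the left-hand side is at most
$$J^{1-1/p}\Big(\sum_i\mathbb E|\zeta_i|^{2p}\Big)^{1/p}\le 2p\,J^{1-1/p}\big(\eta^{p-1}e^pJ\eta\big)^{1/p}=2e\,pJ\eta .\qquad∎$$

The following estimate is what removes the dimension from Theorem 4.1.

**Proposition A.2.** *Let $Z$ be a centred Gaussian vector in $\mathbb R^n$ with $\operatorname{Cov}Z\preceq I$. Let $\ell\ge1$ satisfy $\kappa_{J+1}\mathbb E|Z|^2\le Je^\ell$. Then, for every $x\in\mathbb R^n$,*
$$\mathbb E\max_{|\mathcal J|\le J}\big|\operatorname{Proj}_{E_{\mathcal J}+\mathbb Rx}Z\big|^2\le J\big(\sqrt{2\ell}+C_1\big)^2 .$$

*Proof.* Let $\mathcal A$ be the union of the unit balls of the spaces $E_{\mathcal J}+\mathbb Rx$ with $|\mathcal J|\le J$. Let $f(z)=\sup_{a\in\mathcal A}\langle z,a\rangle$, so that the left-hand side is $\mathbb Ef(Z)^2$. Since $\operatorname{Var}f(Z)\le1$ by (G1), it suffices to prove $\mathbb Ef(Z)\le\sqrt J(\sqrt{2\ell}+C)$.

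*Step 1: the leading eigenvalues.* Let $\Pi$ project onto the leading $\min(J,n)$ eigenvectors of $H$. Then $f(Z)\le|\Pi Z|+f((I-\Pi)Z)$ and $\mathbb E|\Pi Z|\le\sqrt J$. Write $(I-\Pi)Z=Sg$ in law, with $0\preceq S\preceq I$. We have
$$\sum_i|S\varphi_i|^2=\mathbb E\,|D(I-\Pi)Z|^2\le\kappa_{J+1}\mathbb E|Z|^2\le Je^\ell. \tag{A.1}$$
It remains to bound $\mathbb Ef(Sg)$.

*Step 2: heavy and light indices.* Call a vector $J$-sparse if it has at most $J$ non-zero entries. Let $w^0$ minimise $|x-Dw|$ among $J$-sparse vectors. Call $i$ *light* if $|S\varphi_i|^2\le\ell^{-2}$ and $w_i^0=0$, and *heavy* otherwise.

By (A.1), there are at most $J\ell^2e^\ell+J\le2J\ell^2e^\ell$ heavy indices. They have at most $(2e\ell^2e^\ell)^J$ subsets of size at most $J$.

For the light indices, consider the symmetric set
$$\mathcal L=\{SDw:\ |w|\le2,\ w\text{ is $J$-sparse and supported on light indices}\}.$$
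Apply Lemma A.1 to the variables $\langle g,S\varphi_i\rangle$ with $i$ light, taking $\eta=\ell^{-2}$ and $p=2\ell$. Its hypothesis follows from (A.1) and $\ell^2\le e^\ell$. We obtain
$$\omega:=\mathbb E\sup_{l\in\mathcal L}\langle g,l\rangle\le4\sqrt{eJ/\ell}.$$
With $\rho=\ell^{-1/2}$, (G2) gives a $\rho$-net $\mathcal L_0\subseteq\mathcal L$ such that $\log|\mathcal L_0|\le CJ$.

*Step 3: decomposition.* Write $a\in\mathcal A$ as $a=Dw-\lambda x$, where $w$ is $J$-sparse. The choice of $w^0$ gives $|\lambda|\,|x-Dw^0|\le|a|\le1$. Since $D\succeq I$,
$$|w-\lambda w^0|\le|D(w-\lambda w^0)|=|a+\lambda(x-Dw^0)|\le2 .$$
The light part $w'$ of $w$ is also the light part of $w-\lambda w^0$. Thus $l=SDw'$ belongs to $\mathcal L$.

Choose $l_0\in\mathcal L_0$ with $|l-l_0|\le\rho$. The vector $b=Sa-l+l_0$ has norm at most $1+\rho$. It lies in
$$S(E_{\mathcal J'}+\mathbb Rx)+\mathbb Rl_0,$$
where $\mathcal J'$ is the heavy part of the support of $w$. These subspaces have dimension at most $J+2$. By Step 2, there are at most $\exp(J(\ell+2\log\ell+C))$ of them.

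Now $\langle g,Sa\rangle=\langle g,b\rangle+\langle g,l-l_0\rangle$. Applying (G1) to the norms of the projections of $g$ onto these subspaces yields
$$\mathbb Ef(Sg)\le(1+\ell^{-1/2})\Big(\sqrt{J+2}+\sqrt{2J(\ell+2\log\ell+C)}\Big)+2\omega\le\sqrt J\big(\sqrt{2\ell}+C\big).\qquad∎$$

### A.2 Hashing and a robust rank

A *family* $W=(w_v)_{v\in\Omega}$ is a finite collection of vectors in a Euclidean space. We identify it with the matrix whose rows are the $w_v^T$, and put $\|W\|_1=\sum_v|w_v|$. The push-forward $f_*W$ is defined as in Section 5.2.

The next lemma is the $\ell_1$-isometry property of lossless expanders (Berinde et al., 2008). We include the proof because we need it for vector entries.

**Lemma A.3.** *Let $q=384$ and $N>2^{q+1}$. There are maps $f_1,\dots,f_q:[N]^2\to[N]$ such that every family $U$ on $[N]^2$ with at most $\sqrt N$ non-zero members satisfies*
$$\frac1q\sum_{s=1}^q\|(f_s)_*U\|_1\ge\frac{31}{32}\|U\|_1. \tag{A.2}$$

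*Proof.* Choose all values $f_s(v)$ independently and uniformly. For an ordered set of $k\le\sqrt N$ points, call $(v,s)$ a *repeat* if $f_s(v)=f_s(v')$ for an earlier point $v'$. The number of repeats does not depend on the order.

There are at least $6k$ repeats with probability at most $2^{qk}(k/N)^{6k}\le2^{qk}N^{-3k}$. There are at most $N^{2k}$ sets of size $k$, and $\sum_{k\ge1}(2^q/N)^k<1$. We may therefore fix maps for which every set of $k\le\sqrt N$ points has at most $6k$ repeats.

Order the support of $U$ by decreasing $|u_v|$. Applying the bound to each initial segment and summing by parts gives $\sum_{(v,s)\text{ repeat}}|u_v|\le6\|U\|_1$. The triangle inequality in each fibre of each $f_s$ then gives $\sum_s\|(f_s)_*U\|_1\ge(q-12)\|U\|_1$, which is (A.2). ∎

For $\tau>0$, let $\operatorname{rk}_\tau(W)$ be the largest number of singular values $\ge\tau$ of a matrix
$$\sum_v\psi_vw_v^T,$$
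where the $\psi_v$ range over the unit ball of any Euclidean space. This number is non-increasing in $\tau$ and is at most the number of non-zero $w_v$. By Weyl's inequality,
$$\|W-W'\|_1\le\vartheta<\tau\quad\Longrightarrow\quad\operatorname{rk}_{\tau-\vartheta}(W')\ge\operatorname{rk}_\tau(W). \tag{A.3}$$

We now show that maps satisfying (A.2) preserve most of this rank. They are thus a quantitative analogue of the lossy rank condensers of Forbes and Guruswami (2015). The threshold drops only by a constant factor, which is what keeps $\kappa_1$ polynomial in $d$.

**Lemma A.4.** *Let $f_1,\dots,f_q:\Omega\to\Omega'$ satisfy (A.2) for every family $U$ supported in the support of $W$. Then*
$$\frac1q\sum_{s=1}^q\operatorname{rk}_{\tau/16}\big((f_s)_*W\big)\ge\frac34\operatorname{rk}_\tau(W).$$

*Proof.* Let $r=\operatorname{rk}_\tau(W)$, and assume $r\ge1$. After projecting onto the leading left singular vectors, we may take the $\psi_v$ in the unit ball of $\mathbb R^r$, with all $r$ singular values of $B=\sum_v\psi_vw_v^T$ at least $\tau$. The pseudo-inverse satisfies $BB^\dagger=I_r$ and $\|B^\dagger\|\le1/\tau$. The vectors $\tilde w_v=(B^\dagger)^Tw_v$ satisfy $\sum_v\psi_v\tilde w_v^T=I_r$, so they span $\mathbb R^r$.

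We put these vectors in the position of Lewis (1978). Let $T\in\mathbb R^{r\times r}$ maximise $\det T$ on the compact set $\{T:\sum_v|T\tilde w_v|=r\}$, and let $u_v=T\tilde w_v$. The matrix $T$ is invertible. The Lagrange condition for perturbations $(I+E)T$ shows that $\sum_{u_v\ne0}u_vu_v^T/|u_v|$ is a multiple of the identity. Taking traces,
$$\sum_{u_v\ne0}\frac{u_vu_v^T}{|u_v|}=I_r,\qquad\sum_v|u_v|=r. \tag{A.4}$$
Moreover, $T^T=\sum_v\psi_vu_v^T$ has nuclear norm at most $r$. Hence at most $r/8$ of its singular values exceed $8$.

Fix $s$. For $v'\in\Omega'$, put
$$z_{v'}=\sum_{f_s(v)=v'}u_v,\qquad c_{v'}=\sum_{f_s(v)=v'}|u_v|,\qquad\psi'_{v'}=z_{v'}/c_{v'},$$
with $\psi'_{v'}=0$ if $c_{v'}=0$. Then $|\psi'_{v'}|\le1$. Define $\eta_s\ge0$ by $\sum_{v'}|z_{v'}|=(1-\eta_s)r$, and let $Y=\sum_{v'}\psi'_{v'}z_{v'}^T$.

The Cauchy–Schwarz inequality in each fibre, together with (A.4), gives $0\preceq Y\preceq I_r$. Across the fibres it gives
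$$\operatorname{tr}Y=\sum_{c_{v'}>0}\frac{|z_{v'}|^2}{c_{v'}}\ge(1-\eta_s)^2r\ge(1-2\eta_s)r .$$
So at most $4\eta_sr$ eigenvalues of $Y$ lie below $1/2$. Consequently, there is a subspace $\mathcal Z\subseteq\mathbb R^r$ of dimension at least $(7/8-4\eta_s)r$ on which $|T^Tz|\le8|z|$ and $|Yz|\ge|z|/2$.

The matrix $B'=\sum_{v'}\psi'_{v'}((f_s)_*W)_{v'}^T$ satisfies $B'B^\dagger T^T=Y$. For $z\in\mathcal Z$ and $\hat z=B^\dagger T^Tz$, we therefore have
$$|B'\hat z|\ge|z|/2\ge\tau|\hat z|/16 .$$
Since $z\mapsto\hat z$ is injective, $B'$ has at least $\dim\mathcal Z$ singular values $\ge\tau/16$. By (A.2), the average of the $\eta_s$ is at most $1/32$, and the claim follows. ∎

**Lemma A.5.** *In the setting of Section 5.2, let $W$ be a matrix with $d$ columns whose rows are indexed by the table entries. Suppose that $W$ has at most $\sqrt N$ non-zero rows, that $\|KW\|_1\le\vartheta$, and that $FW$ has at least $r$ singular values $\ge1/d$. Then $W$ has at least $(3q/4)^hr$ non-zero rows.*

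*Proof.* Let $W^\sigma$ and $\hat W^\sigma$ be the families of rows in the value tables and in the pair tables with word $\sigma$. They are indexed by $(j,a)$ and $(j,a,b)$ respectively. Put $\tau_i=64^{-i}d^{-2}$, so that $\vartheta\le\tau_i/128$ for $i<h$.

Let $\mathbf e_j$ denote the coordinate vectors. The choice $\psi_{j,a}=\nu(a)\mathbf e_j/d$ produces the matrix $FW/d$. Hence $\operatorname{rk}_{\tau_0}(W^\emptyset)\ge r$.

Let $\sigma\in[q]^i$ with $i<h$. By (5.1), $W^\sigma$ is within $\vartheta$, in $\|\cdot\|_1$, of the family formed by the two marginals of each table in $\hat W^\sigma$. Given vectors $\psi_{j,a}$ for these marginals, the vectors $\frac12(\psi_{2j-1,a}+\psi_{2j,b})$ for $\hat W^\sigma$ produce half of the same matrix. By (A.3),
$$\operatorname{rk}_{(\tau_i-\vartheta)/2}(\hat W^\sigma)\ge\operatorname{rk}_{\tau_i}(W^\sigma).$$

By Lemma A.3, applied table by table, the maps $(j,a,b)\mapsto(j,f_s(a,b))$ satisfy the hypothesis of Lemma A.4 for $\hat W^\sigma$. By (5.1), the $s$-th push-forward is within $\vartheta$ of $W^{\sigma s}$. Since $(\tau_i-\vartheta)/32-\vartheta\ge\tau_{i+1}$, Lemma A.4 and (A.3) give
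$$\sum_{s=1}^q\operatorname{rk}_{\tau_{i+1}}(W^{\sigma s})\ge\frac{3q}4\operatorname{rk}_{\tau_i}(W^\sigma).$$
By induction, $\sum_{\sigma\in[q]^h}\operatorname{rk}_{\tau_h}(W^\sigma)\ge(3q/4)^hr$. Each term is at most the number of non-zero rows of $W^\sigma$, and these sets of rows are disjoint. ∎

## Appendix B: Proofs of the Main Results

**Proof of Theorem 4.1.** We may assume $\Delta_M^{\rm sub}>0$, so that $\theta:=s_M>0$. As in reverse water-filling, we cut the covariance at level $\theta$ and write $X=\sqrt\theta\,(Z+x)$ in law. Here $Z$ is centred Gaussian, and its covariance has the eigenvectors of $\operatorname{Cov}X$ and the eigenvalues $\min(s_k/\theta,1)$. The independent Gaussian vector $x$ carries the mean and the remaining covariance. By (4.1),
$$\mathbb E|Z|^2=M+t,\qquad t:=\Delta_M^{\rm sub}/\theta .$$

For every index set,
$$\operatorname{dist}(Z+x,E_{\mathcal J})^2\ge\operatorname{dist}(Z,E_{\mathcal J}+\mathbb Rx)^2=|Z|^2-\big|\operatorname{Proj}_{E_{\mathcal J}+\mathbb Rx}Z\big|^2 .$$
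Let $\Psi(\ell)=(\sqrt{2\ell}+C_1)^2$. Conditioning on $x$ and applying Proposition A.2 gives
$$\Delta_J^{\rm opt}\ge\theta\big(M+t-J\Psi(\ell)\big) \tag{B.1}$$
whenever $\ell\ge1$ and $Je^\ell\ge\kappa_{J+1}(M+t)$.

On $[1,\infty)$, the function $\Psi$ is Lipschitz with constant $C_2=2+2C_1$. Put $r=M/J$ and
$$\ell=L+\log(2C_2r)+\frac{\varepsilon t}{2C_2J}.$$
This choice is admissible, because $r\ge1$ and $e^z\ge1+z$ give $Je^\ell\ge\kappa_{J+1}(2C_2M/\varepsilon+rt)$.

Take $C=\max\{2C_1,\ 8\log(2C_2)+16\}$ in the statement, so that $\sqrt r\ge\sqrt{2L}+C$. Factorising the difference of squares,
$$(\sqrt r-C_1)^2-2L\ge(C-C_1)(\sqrt r-C_1)\ge\tfrac14C\sqrt r\ge2\log(2C_2r).$$
This says that $\Psi(L+\log(2C_2r))\le r$. The Lipschitz bound then gives $J\Psi(\ell)\le M+\varepsilon t/2$.

By (B.1), $\Delta_J^{\rm opt}\ge(1-\varepsilon/2)\Delta_M^{\rm sub}$. Finally, $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

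**Proof of Theorem 4.2.** Consider the problem of Section 5.1. All asymptotics below are as $\varepsilon\to0$ with $\alpha$ fixed. They are uniform in $\kappa$ and $J$, since $L\ge\log(1/\varepsilon)$. For small $\varepsilon$ we have $m_0\ge2$, and hence $\kappa_1=\kappa_{J+1}=\kappa$.

The data in one block are $\sqrt\kappa\,g$, with $g$ standard Gaussian. Suppose that no index of this block has been selected. By (2.2), selecting the index that corresponds to a column $o$ of $[O_1,\dots,O_k]$ lowers the excess by
$$\frac{(\kappa-1)\kappa}{k+\kappa-1}\langle o,g\rangle^2\ge\frac{\kappa-1}{1+\alpha}\langle o,g\rangle^2. \tag{B.2}$$

Let the $O_j$ be independent and Haar distributed. Then $O_j^Tg=|g|\theta_j$, where the $\theta_j$ are independent, uniform on the sphere and independent of $|g|$. Thus
$$\mathbb E\max_o\langle o,g\rangle^2\ge m_0\big(\mathbb E\max_j\|\theta_j\|_\infty\big)^2 .$$
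Represent $\theta_j=g_j/|g_j|$ with independent standard Gaussian vectors $g_j$. Independence of lengths and directions, together with (G1), gives
$$\mathbb E\max_j\|g_j\|_\infty\le\big(\sqrt{m_0}+\sqrt{2\log k}\big)\,\mathbb E\max_j\|\theta_j\|_\infty .$$
We have $\log k\le L$, so $(\log k)/m_0\le\varepsilon/\alpha\to0$. Also $km_0\ge\alpha^2Le^{L-1}\ge e^L$ for small $\varepsilon$. By (G4),
$$\mathbb E\max_o\langle o,g\rangle^2\ge(2-o(1))L .$$
In view of (B.2), for small $\varepsilon$ we can fix the $O_j$ so that the best single index of a block has expected gain at least $(\kappa-1)G$, where $G=(2-3\alpha)L$.

The objective is a sum over the blocks. Before step $j$, the greedy algorithm has touched at most $j-1$ blocks. Its gain in step $j$ is therefore at least the $j$-th largest of the $J$ best single-index gains. Summing over $j$ and using (4.1),
$$\Delta_J^{\rm greedy}\le(\kappa-1)J(m_0-G),\qquad\Delta_M^{\rm sub}\ge(\kappa-1)(Jm_0-M).$$
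For small $\varepsilon$ we have $\varepsilon m_0\le2\alpha L$. Hence $\Delta_M^{\rm sub}\le(1+\varepsilon)\Delta_J^{\rm greedy}$ implies
$$M\ge J(G-\varepsilon m_0)\ge(2-5\alpha)JL>(2-\delta)JL.\qquad∎$$

**Proof of Theorem 4.3(1).** We start from the frequently selected indices, as Litvak and Tikhomirov (2018) do. We then add indices by a descent argument of the kind used by Shalev-Shwartz, Srebro and Zhang (2010). Write $a=\Delta_J^{\rm opt}$ and $b(\mathcal T)=\mathbb E\Delta(\mathcal T)$.

Let $\mathcal J(y)$ be an optimal index set, with ties broken in a fixed order, and let $w^*=D^{-1}X$. The set
$$\mathcal T_0=\{i:\mathbb P(i\in\mathcal J(y))>1/12\}$$
has at most $12J$ elements. For $i\notin\mathcal T_0$, the Cauchy–Schwarz inequality and (G3) give $\mathbb E[(w_i^*)^2\mathbf 1_{i\in\mathcal J(y)}]\le\frac12\mathbb E(w_i^*)^2$. Since $I\preceq H\preceq\kappa_1I$,
$$a\ge\mathbb E\sum_{i\notin\mathcal J(y)}(w_i^*)^2\ge\frac12\sum_{i\notin\mathcal T_0}\mathbb E(w_i^*)^2\ge\frac{b(\mathcal T_0)}{2\kappa_1}. \tag{B.3}$$

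Now let $\mathcal T$ be a fixed set whose gap $G=b(\mathcal T)-a$ exceeds $\varepsilon a$. Then $b(\mathcal T)\le2G/\varepsilon$. Put $z=X-\operatorname{Proj}_{E_{\mathcal T}}X$ and $\zeta_i=\langle z,\varphi_i\rangle$. The $\zeta_i$ are Gaussian and vanish for $i\in\mathcal T$. For $w$ supported in $\mathcal T\cup\mathcal J$,
$$|z-Dw|^2\ge|z|^2-2\sum_{i\in\mathcal J}\zeta_iw_i+|w|^2\ge|z|^2-\sum_{i\in\mathcal J}\zeta_i^2 .$$
Since $\Delta(\mathcal J)\ge\Delta(\mathcal T\cup\mathcal J)$, this gives the first of the two bounds
$$G\le\mathbb E\max_{|\mathcal J|\le J}\sum_{i\in\mathcal J}\zeta_i^2,\qquad\sum_i\mathbb E\zeta_i^2=\mathbb E|Dz|^2\le\frac{2\kappa_1G}{\varepsilon}.$$

Take $p=2\log(12\kappa_1/\varepsilon)$ and $\eta=G/(6pJ)$. Then $e^pJ\eta\ge e^{p/2}G/6=2\kappa_1G/\varepsilon$. If $\mathbb E\zeta_i^2\le\eta$ held for all $i$, Lemma A.1 would give $G\le(e/3)G$, which is impossible.

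So $\mathbb E\zeta_i^2>\eta$ for some $i$. Adding this index lowers $b$ by at least $\mathbb E\zeta_i^2/|\varphi_i|^2\ge G/(6pJ\kappa_1)$. By (B.3), the gap of $\mathcal T_0$ is at most $2\kappa_1a$. After at most $\lceil6pJ\kappa_1\log(2\kappa_1/\varepsilon)\rceil$ additions, the gap is therefore at most $\varepsilon a$. ∎

**Proof of Theorem 4.3(2).** Consider the problem of Section 5.2. Since the prior is correct, we may write
$$y=\gamma_3\begin{pmatrix}g\\0\end{pmatrix}+y',$$
with independent $g\sim\mathcal N(0,I_d)$ and $y'\sim\mathcal N(0,I+P_1P_1^T)$. By (5.2),
$$m\le\mathbb E|y'|^2=\gamma_3^2/d,\qquad\gamma_3^2d\le\Delta_0=\|P\|_F^2\le\gamma_3^2(d+1/d). \tag{B.4}$$

*Adaptive selection.* Choose $x\in[N]^d$ such that $\nu(x_j)$ is a grid point nearest to $g_j$. Since $(|g_j|-d)_+\le g_j^2/(4d)$,
$$\mathbb E(g_j-\nu(x_j))^2\le\frac1{4d^2}+\frac3{16d^2}\le\frac1{d^2}.$$
Let $w$ equal $(\gamma_3/\gamma_1)w(x)$ on the columns of $P_1$ and vanish on those of $P_2$. It has $J$ non-zero entries, so for every realisation $\min_{|\mathcal J|\le J}\Delta(\mathcal J)\le|y-Pw|^2+|w|^2$. Using $Kw(x)=0$ and the independence of $g$ and $y'$,
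$$\Delta_J^{\rm opt}\le\frac{\gamma_3^2}d+\frac{\gamma_3^2}d+\frac{\gamma_3^2}{d^2}\le\frac3{d^2}\,\Delta_0. \tag{B.5}$$

*Fixed selection.* Let $\mathcal J$ be a fixed set with $|\mathcal J|<\frac12(5q/4)^h$. In particular, $|\mathcal J|\le\sqrt N$. Let $I_d-B$ be the upper left $d\times d$ block of $Q_{\mathcal J}$, so that $0\preceq B\preceq I_d$. By (2.2),
$$\mathbb E\Delta(\mathcal J)=\mathbb E\,y^TQ_{\mathcal J}y-m\ge\gamma_3^2(d-\operatorname{tr}B)-m. \tag{B.6}$$
We claim that $\operatorname{tr}B<\xi d$, where $\xi=(5/6)^h$.

For $j\le d$, minimise $|\mathbf e_j-Pw|^2+|w|^2$ among vectors supported in $\mathcal J$. Collect the minimisers as the columns of a matrix, and split its rows into $W_1$ and $W_2$ according to $P=[P_1,P_2]$. Each minimum is at most $1$, the value at $w=0$. Therefore
$$\gamma_2^2\|KW_1\|_F^2\le d,\qquad\|W_2\|_F^2\le d .$$
Put $W=\gamma_1W_1$. By (5.2),
$$\|KW\|_1\le\sqrt{m_1}\,\|KW\|_F\le\vartheta,\qquad\|P_2W_2\|\le\gamma_3\sqrt{|\mathcal J|/k}\,\sqrt d\le1/d .$$
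The residual formula in (2.2) shows that $B$ is the sum of $FW$ and the upper block of $P_2W_2$. Hence $\|B-FW\|\le1/d$.

Suppose that $\operatorname{tr}B\ge\xi d$. Then at least $\xi d/2$ eigenvalues of $B$ are $\ge\xi/2$. For large $h$ we have $\xi/2\ge2/d$, so $FW$ has at least $\xi d/2$ singular values $\ge1/d$. Lemma A.5 gives
$$|\mathcal J|\ge(3q/4)^h\,\xi d/2=\tfrac12(5q/4)^h,$$
a contradiction. This proves the claim.

Combining the claim with (B.4), (B.6) and $J\le3q^h$, we obtain
$$\Delta_M^{\rm fix}\ge\big(1-(5/6)^h-2\cdot4^{-h}\big)\Delta_0\qquad\text{for all }M<\tfrac16(5/4)^hJ. \tag{B.7}$$
Given a large $\kappa$, take $h=\lfloor\log\kappa/\log C_3\rfloor$. Then $\kappa_1\le\kappa$ by (5.3). The estimates (B.5) and (B.7) give the assertion for any fixed positive $c<\log(6/5)/\log C_3$. ∎
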